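\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sD}{\widetilde{D}}
\newcommand{\ini}{\mathrm{i}}
\newcommand{\fin}{\mathrm{f}}
\allowdisplaybreaks

\begin{document}

\title{Box transformations with exponentially small error:\\
exact rates for pure initial states and for distinguishability dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Copies of a quantum box $(\rho,\sigma)$ can be converted to copies of a box $(\tau,\omega)$, with vanishing error in the first state and none in the second, at the optimal rate $D(\rho\Vert\sigma)/D(\tau\Vert\omega)$. We study the optimal rate when the error on $n$ input copies must be at most $2^{-n\lambda}$, for finite-dimensional boxes with finite, nonzero relative entropy. When $\rho$ is pure, we give a single-letter formula for this rate. It holds for every $\sigma$, every target box (commuting or not), and every $\lambda\in(0,\infty]$, with error measured by trace distance or by infidelity. When $\rho$ is mixed, the formula remains an upper bound, and we complement it with a trace-distance lower bound; the two do not match in general. We also determine the distinguishability cost of any such box, pure or mixed, at exponentially small trace-distance error. It is governed by the $\alpha$-$z$ R\'enyi relative entropy with $z=\alpha-1/2$.
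\end{abstract}

\maketitle

\section{Introduction}

The value of statistical evidence depends on how reliable the conclusion has to be. In hypothesis testing, Stein's lemma describes what repeated trials can achieve when the Type~I error merely tends to zero. The Hoeffding bound describes what they can achieve when that error must vanish at a prescribed exponential speed \cite{Hay07,Nag06}. The first answer is the relative entropy, and the second involves a family of R\'enyi relative entropies.

The resource theory of asymmetric distinguishability \cite{Mats10,WW19} places hypothesis testing among a larger class of tasks. Its objects are pairs of states, called boxes, and a box is transformed by applying the same quantum channel to both states. The basic task is
\begin{equation}
(\rho^{\otimes n},\sigma^{\otimes n})\longrightarrow(\tau^{\otimes m},\omega^{\otimes m}),
\label{eq:task}
\end{equation}
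where only the first output may be approximate. Wang and Wilde \cite{WW19}, and independently Buscemi, Sutter, and Tomamichel \cite{BST19}, proved that the optimal value of $m/n$ at any fixed error in $(0,1)$ tends to
\begin{equation}
C:=\frac{D(\rho\Vert\sigma)}{D(\tau\Vert\omega)}.
\label{eq:ratio}
\end{equation}
This is the analog of Stein's lemma for boxes. Its direct part is proved by distilling bits of asymmetric distinguishability from the initial box and then diluting them to the target.

The analog of the Hoeffding bound was left open in \cite{WW19}, both for \eqref{eq:task} and for dilution alone. Two difficulties arise. First, distillation and dilution are no longer inverse to each other when the error is exponentially small, so that composing them is wasteful in general. Second, the trace distance responds differently to the loss of a small probability and to the loss of a small amplitude, and a mixed, noncommuting target involves both. We resolve the second difficulty for all targets, and the first whenever $\rho$ is pure.

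\section{Main results}

All boxes below are finite dimensional and have finite, nonzero relative entropy. Our findings are as follows.

\begin{enumerate}
\item We determine the asymptotic distinguishability cost of an arbitrary box at exponentially small trace-distance error (Theorem~\ref{thm:cost}). This settles the dilution part of the error exponent question of \cite{WW19}, in the metric used there.

\item When $\rho$ is pure and $\sigma,\tau,\omega$ are arbitrary, we determine the optimal rate of \eqref{eq:task} at every error exponent, for trace distance and for infidelity (Theorem~\ref{thm:main}). This is the main result. It includes the zero-error rate, which is the smallest ratio of sandwiched R\'enyi relative entropies over the orders $\alpha\in[1/2,\infty]$.

\item When $\rho$ is mixed, we prove that the same formula is an upper bound (Theorem~\ref{thm:main}). We also prove a trace-distance lower bound (Theorem~\ref{thm:mixed}), which improves on the estimates of \cite{WW19} for small exponents whenever both relative entropy variances are positive. We do not determine the optimal rate for mixed $\rho$.
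\end{enumerate}

The closest earlier work is that of Lipka-Bartosik, Chubb, Renes, Tomamichel, and Korzekwa \cite{LCRTK24}. At exponentially small error, they give an upper bound for all boxes and a lower bound for commuting targets, and these agree when both boxes commute. For dilution, Li, Yao, and Hayashi \cite{LYH23} found the exact exponent in purified distance, which fixes the trace-distance exponent only within a factor of two; see also \cite{W22}. Berta and Yao \cite{BY24} treat the opposite regime, in which the error tends to one. Exact many-copy transformations have been characterized for classical boxes \cite{MPST21}, for certain direct sums of pairs of pure states \cite{VTH25}, and for a classical initial box with a quantum target \cite{Rub26}. Trace-distance exponents for covering and decoupling tasks appear in \cite{CGLQ26}. None of these works gives the rates in Theorems~\ref{thm:cost} and~\ref{thm:main}.

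Several of our tools are borrowed. The channel in the direct part comes from Ameur's theorem on interpolation between Hilbert spaces \cite{Ameur03}. The spectral data that we use refine the distributions of Nussbaum and Szko{\l}a \cite{NS09}, and the use of permutation symmetry to make dimension factors negligible goes back to Hayashi \cite{Hay01}. Comparing upper and lower tails separately is the method of \cite{MPST21,LCRTK24}. One half of the converse uses the pseudo-continuity inequality of \cite{WW19}. The proofs are in the appendices.

\section{Transformations with exponentially small error}

Logarithms are to base two. We assume that $\operatorname{supp}(\rho)\subseteq\operatorname{supp}(\sigma)$, $\operatorname{supp}(\tau)\subseteq\operatorname{supp}(\omega)$, $\rho\neq\sigma$, and $\tau\neq\omega$. After restricting to supports, we may take $\sigma$ and $\omega$ to be positive definite. The $\alpha$-$z$ R\'enyi relative entropy is \cite{AD15}
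\begin{equation}
D_{\alpha,z}(\tau\Vert\omega):=\frac{1}{\alpha-1}\log\Tr\!\left[\left(\omega^{\frac{1-\alpha}{2z}}\tau^{\frac{\alpha}{z}}\omega^{\frac{1-\alpha}{2z}}\right)^{z}\right].
\end{equation}
The sandwiched R\'enyi relative entropy is $\sD_\alpha:=D_{\alpha,\alpha}$, with $\sD_1:=D$ and $\sD_\infty:=D_{\max}$.

\subsection{Distinguishability cost}

Let $\pi_M:=M^{-1}|0\rangle\langle0|+(1-M^{-1})|1\rangle\langle1|$. The $\varepsilon$-approximate distinguishability cost of $(\tau,\omega)$ is the least $\log M$ for which $(|0\rangle\langle0|,\pi_M)$ can be converted to $(\tau,\omega)$ with trace-distance error at most $\varepsilon$. By \cite{WW19}, it equals
\begin{equation}
D_{\max}^{\varepsilon}(\tau\Vert\omega):=\min\left\{D_{\max}(\tau'\Vert\omega):\tau'\text{ a state},\ \tfrac12\Vert\tau'-\tau\Vert_1\leq\varepsilon\right\}.
\end{equation}

\begin{theorem}
\label{thm:cost}
For every box $(\tau,\omega)$ as above and every $\lambda\in(0,\infty)$,
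\begin{equation}
\lim_{m\to\infty}\frac1m D_{\max}^{2^{-m\lambda}}(\tau^{\otimes m}\Vert\omega^{\otimes m})
=\inf_{\alpha>1}\left[D_{\alpha,\alpha-1/2}(\tau\Vert\omega)+\frac{\lambda}{\alpha-1}\right].
\label{eq:cost}
\end{equation}
\end{theorem}

We have $\sD_\alpha\leq D_{\alpha,\alpha-1/2}\leq\sD_{2\alpha-1}$ (see \eqref{eq:order}). The first inequality is an equality for commuting states, and the second is an equality for pure $\tau$. These two cases are the ends of the factor-of-two range mentioned above.

\subsection{Asymptotic box transformations}

We treat two error measures together by means of a parameter $\kappa$. For $\kappa=1/2$, the error of an output $\tau'$ is $\frac12\Vert\tau'-\tau\Vert_1$. For $\kappa=1$, it is $1-F(\tau',\tau)$, where $F(\tau',\tau):=\Vert\sqrt{\tau'}\sqrt{\tau}\Vert_1^2$.

Let $\varepsilon(n,m)$ be the least error of $\mathcal N(\rho^{\otimes n})$ with respect to $\tau^{\otimes m}$, over all channels with $\mathcal N(\sigma^{\otimes n})=\omega^{\otimes m}$. It is nondecreasing in $m$, since output copies can be discarded. For $\lambda\in(0,\infty]$, define
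\begin{equation}
m_n(\lambda):=\sup\{m:\varepsilon(n,m)\leq2^{-n\lambda}\},
\end{equation}
where $\lambda=\infty$ means zero error. Set
\begin{equation}
c(\alpha,\beta):=\frac{1}{\alpha-1}-\frac{1}{\beta-1},\qquad
z(\alpha,\beta):=\kappa\alpha+(1-\kappa)(\alpha-1)\frac{\beta}{\beta-1},
\end{equation}
with limits understood at $\beta=\infty$. For finite $\lambda$, let
\begin{align}
R_+(\lambda)&:=\inf_{1<\beta\leq\infty}\ \sup_{1<\alpha<\beta}\ \frac{\sD_\beta(\rho\Vert\sigma)-\lambda\,c(\alpha,\beta)}{D_{\alpha,z(\alpha,\beta)}(\tau\Vert\omega)},\label{eq:Rplus}\\
R_-(\lambda)&:=\inf_{1/2\leq\alpha<1}\ \sup_{\alpha<\beta<1}\ \frac{\sD_\beta(\rho\Vert\sigma)-\lambda\,c(\alpha,\beta)}{\sD_\alpha(\tau\Vert\omega)}.\label{eq:Rminus}
\end{align}
Finally, let
\begin{equation}
R(\lambda):=\min\{R_+(\lambda),R_-(\lambda)\},\qquad
R(\infty):=\min_{1/2\leq\alpha\leq\infty}\frac{\sD_\alpha(\rho\Vert\sigma)}{\sD_\alpha(\tau\Vert\omega)}.
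\end{equation}

\begin{theorem}
\label{thm:main}
Let $\kappa\in\{1/2,1\}$ and $\lambda\in(0,\infty]$, and let $(\rho,\sigma)$ and $(\tau,\omega)$ be boxes as above. Then $\limsup_{n\to\infty}m_n(\lambda)/n\leq R(\lambda)$. If $\rho$ is pure, then
\begin{equation}
\lim_{n\to\infty}\frac{m_n(\lambda)}{n}=R(\lambda).
\label{eq:main}
\end{equation}
\end{theorem}

For infidelity, $z(\alpha,\beta)=\alpha$, and only sandwiched quantities occur. For trace distance, the quantity assigned to the target depends on the order used for the initial box.

The protocol behind \eqref{eq:main} does not pass through bits of asymmetric distinguishability. It removes negligible spectral components from both boxes and then maps what remains of $\rho^{\otimes n}$ coherently onto a purification of what remains of $\tau^{\otimes m}$. The gain is easy to see at zero error. There, distillation followed by dilution gives the rate $\sD_{1/2}(\rho\Vert\sigma)/\sD_\infty(\tau\Vert\omega)$ for pure $\rho$ \cite{WW19}, whereas $R(\infty)$ compares the two boxes at equal orders.

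Purity cannot simply be dropped from \eqref{eq:main}. If $\rho$ has full rank, then no bits can be distilled from $(\rho^{\otimes n},\sigma^{\otimes n})$ without error \cite{WW19}, although $R(\infty)>0$.

\subsection{Mixed initial states}

For mixed $\rho$, we obtain a lower bound by measuring the initial box and letting the accuracy of the dilution depend on the outcome.

\begin{theorem}
\label{thm:mixed}
For all boxes as above, trace-distance error, and $\lambda\in(0,\infty)$,
\begin{equation}
\liminf_{n\to\infty}\frac{m_n(\lambda)}{n}\geq\sup_{1<\alpha\leq2}\frac{\sD_{1/\alpha}(\rho\Vert\sigma)-\lambda/(\alpha-1)}{D_{\alpha,\alpha-1/2}(\tau\Vert\omega)}.
\label{eq:mixed}
\end{equation}
\end{theorem}

For comparison, the estimates in the direct part of \cite{WW19} guarantee the rate
\begin{equation}
\sup_{0<\beta<1<\alpha}\frac{D_{\beta,1}(\rho\Vert\sigma)-\lambda\left(\frac{\beta}{1-\beta}+\frac{2}{\alpha-1}\right)}{\sD_\alpha(\tau\Vert\omega)}.
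\label{eq:old}
\end{equation}
Suppose that the relative entropy variances $V_\ini:=V(\rho\Vert\sigma)$ and $V_\fin:=V(\tau\Vert\omega)$ are positive. Both $D_{\alpha,1}$ and $\sD_\alpha$ have slope $(\ln2)V/2$ at $\alpha=1$ \cite{T16}. As $\lambda\to0$, the rate \eqref{eq:old} is therefore $C-[\sqrt{V_\ini}+\sqrt{2CV_\fin}+o(1)]\sqrt{2\lambda\ln2}/D(\tau\Vert\omega)$. Since $D_{\alpha,\alpha-1/2}\leq\sD_{2\alpha-1}$, the rate \eqref{eq:mixed} is at least the same expression with $\sqrt{V_\ini}+\sqrt{2CV_\fin}$ replaced by the strictly smaller number $\sqrt{V_\ini+2CV_\fin}$.

\section{Conclusion}

We have extended the conversion theorem \eqref{eq:ratio} to the full trade-off between rate and error exponent, for arbitrary targets, under the assumption that the first initial state is pure. We have also found the corresponding trade-off for the trace-distance distinguishability cost of an arbitrary box.

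The main remaining problem is the optimal rate when $\rho$ is mixed and the target does not commute. Further R\'enyi quantities will be needed there, since the geometric R\'enyi relative entropies already enter the zero-error rate for classical initial boxes \cite{Rub26}. It would also be of interest to find the lower-order terms in \eqref{eq:cost} and \eqref{eq:main}.

\appendix

\section{Background}

\subsection{Relative entropies and fidelity}

For $\alpha\in[1/2,\infty]$, the quantity $\sD_\alpha$ is additive and obeys data processing. It is continuous and nondecreasing in $\alpha$, and $\sD_{1/2}=-\log F$ \cite{T16}. We also use
\begin{equation}
1-F(\tau,\tau')\leq\Vert\tau-\tau'\Vert_1,\qquad
\left|\sqrt{F(\xi,\tau)}-\sqrt{F(\xi,\tau')}\right|\leq\sqrt{1-F(\tau,\tau')}.
\label{eq:fid}
\end{equation}
The first follows from the Fuchs--van de Graaf inequality. The second follows from the triangle inequality for $\arccos\sqrt F$, together with $|\cos A-\cos B|\leq\sin|A-B|$ for $A,B\in[0,\pi/2]$.

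Lemma~1 of \cite{WW19} states that $\sD_{\alpha/(2\alpha-1)}(\xi\Vert\omega)-\sD_\alpha(\tau\Vert\omega)\geq\frac{\alpha}{1-\alpha}\log F(\xi,\tau)$ for $\alpha\in(1/2,1)$. Hence every state $\xi\leq\omega/b$ satisfies
\begin{equation}
F(\xi,\tau)\leq b^{-r}\,2^{-r\sD_\alpha(\tau\Vert\omega)},\qquad r=1/\alpha-1.
\label{eq:pseudo}
\end{equation}
By continuity, this also holds for $\alpha=1/2$.

\subsection{Constructing channels}

Let $\mathcal M$ be completely positive and trace nonincreasing, with $\mathcal M(\sigma)\leq\omega$. Let $\zeta$ be the state proportional to $\omega-\mathcal M(\sigma)$, or any state if this operator vanishes. Then
\begin{equation}
\mathcal N(X):=\mathcal M(X)+\left(\Tr[X]-\Tr[\mathcal M(X)]\right)\zeta
\label{eq:complete}
\end{equation}
is a channel with $\mathcal N(\sigma)=\omega$ and $\mathcal N(\rho)\geq\mathcal M(\rho)$. It follows that
\begin{equation}
\tfrac12\Vert\tau-\mathcal N(\rho)\Vert_1=\Tr[(\tau-\mathcal N(\rho))_+]\leq\Vert\tau-\mathcal M(\rho)\Vert_1,\qquad
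F(\tau,\mathcal N(\rho))\geq F(\tau,\mathcal M(\rho)).
\label{eq:complete-error}
\end{equation}

\begin{lemma}[Ameur \cite{Ameur03}]
\label{lem:ameur}
Let $\sigma>0$ and $\Omega>0$ act on finite-dimensional Hilbert spaces $\mathcal H$ and $\mathcal K$, respectively. Let $\psi\in\mathcal H$ and $\phi\in\mathcal K$ be vectors, not necessarily normalized, such that
\begin{equation}
\langle\phi|(I+t\Omega)^{-1}|\phi\rangle\leq\langle\psi|(I+t\sigma)^{-1}|\psi\rangle\qquad\text{for all }t>0.
\end{equation}
Then there is a linear map $K:\mathcal H\to\mathcal K$ with $K\psi=\phi$, $K^\dag K\leq I$, and $K\sigma K^\dag\leq\Omega$.
\end{lemma}

This is the finite-dimensional case of the theorem that Hilbert couples are exact relative Calder\'on couples: domination of quadratic $K$-functionals implies the existence of a map that sends one vector to the other and is contractive in both norms. To translate, equip $\mathcal H$ with the norms $\Vert x\Vert$ and $\Vert\sigma^{-1/2}x\Vert$, and similarly for $\mathcal K$. The quadratic $K$-functional is then
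\[
\min_{\psi=x_0+x_1}\left(\Vert x_0\Vert^2+t^{-1}\Vert\sigma^{-1/2}x_1\Vert^2\right)=\langle\psi|(I+t\sigma)^{-1}|\psi\rangle,
\]
and contractivity in the second norm means $\Vert\Omega^{-1/2}K\sigma^{1/2}\Vert_\infty\leq1$.

\section{Spectral data of a box}

\subsection{Triples}

For a box of dimension at most $d$, fix eigendecompositions $\tau=\sum_ia_i|v_i\rangle\langle v_i|$ and $\omega=\sum_jb_j|e_j\rangle\langle e_j|$, and let $w_{ij}:=|\langle e_j|v_i\rangle|^2$. The \emph{triples} of the box are the $T=(a,b,w)=(a_i,b_j,w_{ij})$ with $a_iw_{ij}>0$, indexed by $(i,j)$. There are at most $d^2$ of them, and their weights $aw$ sum to one.

Let $\mathcal X:=([0,1]\times[1/2,1])\cup([-1,0]\times\{1\})$. For $x=(s,y)\in\mathcal X$, define
\begin{equation}
f_x(T):=\log(aw^yb^{-s}),\qquad
\Phi(x):=2y\log\left\Vert\omega^{-s/2y}\tau^{1/2y}\right\Vert_{2y/(1-s)}.
\end{equation}
The function $f_x(T)$ is affine in $x$. The Schatten index in $\Phi$ lies in $[1,\infty]$, and $\Phi$ is continuous on $\mathcal X$ and additive under tensor products. Moreover, $\Phi(0,y)=0$, $\Phi(1,1)=D_{\max}(\tau\Vert\omega)$, and for $s\neq0,1$,
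\begin{equation}
\Phi(s,y)=s\,D_{\alpha,\alpha y}(\tau\Vert\omega),\qquad\alpha=\frac{1}{1-s}.
\end{equation}
We write $\Phi_\ini$ and $\Phi_\fin$ for this function evaluated on $(\rho,\sigma)$ and $(\tau,\omega)$, respectively.

The nonzero matrix entries $\langle e_j|\omega^{-s/2y}\tau^{1/2y}|v_i\rangle$ have moduli $2^{f_x(T)/2y}$. Every Schatten norm with index in $[1,\infty]$ lies between the largest modulus of an entry and the sum of these moduli. Therefore
\begin{equation}
\Phi(x)-4\log d\leq\max_Tf_x(T)\leq\Phi(x).
\label{eq:entries}
\end{equation}

\subsection{Compressing many copies}

Two boxes are \emph{equivalent} if each can be converted exactly to the other. By data processing, replacing a box by an equivalent one does not change optimal errors, sandwiched R\'enyi relative entropies, or $D_{\max}^\varepsilon$.

\begin{lemma}
\label{lem:compress}
For every box $(\tau,\omega)$, there are boxes $(\tau_m,\omega_m)$ with chosen eigenbases, and numbers $\eta_m=o(m)$, with the following properties.
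\begin{enumerate}
\item[(i)] The box $(\tau_m,\omega_m)$ is equivalent to $(\tau^{\otimes m},\omega^{\otimes m})$ and has dimension $2^{o(m)}$. If $\tau$ is pure, so is $\tau_m$.
\item[(ii)] Each of its triples satisfies $f_x(T)\leq m\Phi(x)$ for all $x\in\mathcal X$.
\item[(iii)] Suppose that the segment $x_\theta=(1-\theta)x_0+\theta x_1$, $\theta\in[0,1]$, lies in $\mathcal X$. Let $h_0,h_1\in\mathbb R$ and
\[
v:=\min_{0\leq\theta\leq1}\left[\Phi(x_\theta)-(1-\theta)h_0-\theta h_1\right].
\]
Then some triple satisfies $f_{x_i}(T)\geq m(h_i+v)-\eta_m$ for both $i=0$ and $i=1$.
\end{enumerate}
The numbers $\eta_m$ do not depend on $x_0,x_1,h_0,h_1$.
\end{lemma}

\begin{proof}
Let $d_0$ be the dimension of the box. Put $k=\lfloor\sqrt m\rfloor$ and write $m=lk+k'$ with $0\leq k'<k$. The permutation-invariant operators on $k$ copies form a unital $*$-algebra of dimension at most $(k+1)^{d_0^2}$. Up to a unitary, this algebra is $\bigoplus_j\mathcal L(V_j)\otimes I_{N_j}$. Write $\tau^{\otimes k}=\bigoplus_j\tau^{(j)}\otimes I_{N_j}$, and similarly for $\omega^{\otimes k}$. Define the \emph{block} to be the box
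\[
\Big(\bigoplus_jN_j\tau^{(j)},\ \bigoplus_jN_j\omega^{(j)}\Big),
\]
whose dimension $d'$ is at most $(k+1)^{d_0^2}$. It is equivalent to the $k$-copy box: one measures $j$, and then discards or appends a maximally mixed state of dimension $N_j$. Its first state has rank one if $\tau$ does. Its function $\Phi$ is $k$ times that of $(\tau,\omega)$, because $\Vert\bigoplus_jN_j^{1/p}B_j\Vert_p=\Vert\bigoplus_jB_j\otimes I_{N_j}\Vert_p$.

Let $(\tau_m,\omega_m)$ be the tensor product of $l$ blocks and $k'$ copies of $(\tau,\omega)$, with product eigenbases. The logarithm of its dimension is $O(\sqrt m\log m)$. This gives (i), and (ii) follows from \eqref{eq:entries}.

For (iii), let $\mathcal T$ be the set of triples of the block that maximize $f_x$ for at least one $x\in\mathcal X$. All constants below depend only on $(\tau,\omega)$. The nonzero eigenvalues of the block lie in $[2^{-O(k)},1]$. By \eqref{eq:entries} and $y\geq1/2$, we also have $w\geq2^{-O(k)}$ on $\mathcal T$. Thus $|f_x(T)|=O(k)$ for all $T\in\mathcal T$ and $x\in\mathcal X$.

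For every $\theta$, \eqref{eq:entries} gives
\[
\max_{T\in\mathcal T}\left[(1-\theta)(f_{x_0}(T)-kh_0)+\theta(f_{x_1}(T)-kh_1)\right]\geq kv-4\log d'.
\]
By the minimax theorem for finite games, there is a distribution $P$ on $\mathcal T$ with $\mathbb E_Pf_{x_i}\geq k(h_i+v)-4\log d'$ for $i=0,1$. By Carath\'eodory's theorem, we may assume that $P$ is supported on at most three points.

Use each such $T$ on $lP(T)+O(1)$ of the $l$ blocks, and use a fixed triple on the remaining $k'$ copies. The product is a triple of $(\tau_m,\omega_m)$ whose value of $f_{x_i}$ is at least
\[
\frac mk\,\mathbb E_Pf_{x_i}-O(k)\geq m(h_i+v)-O(\sqrt m\log m).\qedhere
\]
\end{proof}

Taking $x_0=x_1$ shows that $\Phi(x)=\lim_m\frac1m\max_Tf_x(T)$. Let $\alpha>1$ and $\alpha/2\leq z\leq\alpha$. Since $w^z\geq w^\alpha$ and $a^\alpha w^{\alpha-1/2}b^{1-\alpha}\leq[(aw)^{2\alpha-1}b^{2-2\alpha}]^{1/2}$, we obtain
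\begin{equation}
D_{\alpha,z}\geq\sD_\alpha\geq D,\qquad D_{\alpha,\alpha-1/2}\leq\sD_{2\alpha-1}.
\label{eq:order}
\end{equation}

In what follows, $(\rho_n,\sigma_n)$ and $(\tau_m,\omega_m)$ denote the compressed boxes. We abbreviate $c=c(\alpha,\beta)$ and $z=z(\alpha,\beta)$.

\begin{lemma}
\label{lem:heavy}
Let $\delta,\mu>0$.
\begin{enumerate}
\item[(a)] Fix $\beta\in(1,\infty]$ and $r=1-1/\beta$. For every $\alpha\in(1,\beta)$, each triple of $(\tau_m,\omega_m)$ with $aw^\kappa\geq\delta$ satisfies
\begin{equation}
\log(awb^{-r})\leq r\left[mD_{\alpha,z}(\tau\Vert\omega)+c\log(1/\delta)\right].
\label{eq:heavy-a}
\end{equation}
Conversely, let $h<\inf_{1<\alpha<\beta}[D_{\alpha,z}(\tau\Vert\omega)+\mu c]$. Then there is $\eta>0$ such that, for all large $m$, some triple has $aw^\kappa\geq2^{-m(\mu-\eta)}$ and $awb^{-r}\geq2^{m(rh+\eta)}$.

\item[(b)] Fix $\alpha\in[1/2,1)$ and $r=1/\alpha-1$. For every $\beta\in(\alpha,1)$, each triple of $(\rho_n,\sigma_n)$ with $aw\geq\delta$ satisfies
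\begin{equation}
\log(awb^{r})\leq r\left[-n\sD_\beta(\rho\Vert\sigma)+c\log(1/\delta)\right].
\label{eq:heavy-b}
\end{equation}
Conversely, let $h>\sup_{\alpha<\beta<1}[\sD_\beta(\rho\Vert\sigma)-\mu c]$. Then there is $\eta>0$ such that, for all large $n$, some triple has $aw\geq2^{-n(\mu-\eta)}$ and $awb^{r}\geq2^{n(-rh+\eta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $x_0=(0,\kappa)$ and $x_1=(r,1)$. As $\theta$ ranges over $(0,1)$, the order $\alpha=1/(1-\theta r)$ ranges over $(1,\beta)$, and
\[
\Phi_\fin(x_\theta)=\theta rD_{\alpha,z}(\tau\Vert\omega),\qquad1-\theta=\theta rc.
\]
Lemma~\ref{lem:compress}(ii) gives $(1-\theta)\log(aw^\kappa)+\theta\log(awb^{-r})\leq m\Phi_\fin(x_\theta)$, which implies \eqref{eq:heavy-a}.

For the converse, apply Lemma~\ref{lem:compress}(iii) with $h_0=-\mu$ and $h_1=rh$. The function minimized there is continuous, and it equals $\mu>0$ at $\theta=0$. On $(0,1)$ it equals $\theta r[D_{\alpha,z}(\tau\Vert\omega)+\mu c-h]$, which is at least a positive constant times $\theta$. Hence $v>0$, and we can take $\eta=v/2$.

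For (b), take $x_0=(0,1)$, $x_1=(-r,1)$, and $\beta=1/(1+\theta r)$. Then $\Phi_\ini(x_\theta)=-\theta r\sD_\beta(\rho\Vert\sigma)$, and again $1-\theta=\theta rc$. The same argument applies with $h_0=-\mu$ and $h_1=-rh$.
\end{proof}

\section{One-shot bounds}

\subsection{Achievability}

Let $(\tau,\omega)$ have dimension at most $d$, and let $\delta\geq0$. We remove the small components of each eigenvector of $\tau$ by setting
\begin{equation}
|v_i^\delta\rangle:=\sum_{j:\,a_iw_{ij}^\kappa\geq\delta}|e_j\rangle\langle e_j|v_i\rangle,\qquad
|\phi^\delta\rangle:=\sum_i\sqrt{a_i}\,|v_i^\delta\rangle\otimes|i\rangle_E,\qquad
\tau^\delta:=\Tr_E[|\phi^\delta\rangle\langle\phi^\delta|],
\label{eq:prune}
\end{equation}
where $\dim E=d$ and the superscript $\delta$ is a label. Then $\Tr[\tau^\delta]\leq1$, and $\phi^0$ purifies $\tau$. The triangle inequality and Uhlmann's theorem give, respectively,
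\begin{align}
\Vert\tau-\tau^\delta\Vert_1&\leq2\sum_ia_i\Vert v_i-v_i^\delta\Vert\leq2\sum_{a\sqrt w<\delta}a\sqrt w\leq2d^2\delta&&(\kappa=1/2),\label{eq:prune-T}\\
\sqrt{F(\tau,\tau^\delta)}&\geq\langle\phi^0|\phi^\delta\rangle=1-\sum_{aw<\delta}aw\geq1-d^2\delta&&(\kappa=1).\label{eq:prune-F}
\end{align}

For a box and $t>0$, define two tail functions by maximizing over its triples:
\begin{equation}
U_\delta(t):=\max_{aw^\kappa\geq\delta}aw\min\{1,(tb)^{-1}\},\qquad
L_\delta(t):=\max_{aw\geq\delta}aw\min\{1,tb\}.
\end{equation}
An empty maximum is zero. Superscripts $\ini$ and $\fin$ refer to the initial and final boxes.

\begin{proposition}
\label{prop:direct}
Let $(\rho,\sigma)$ and $(\tau,\omega)$ have dimensions at most $d$, let $\rho=|\psi\rangle\langle\psi|$, and let $0\leq\delta\leq1/(3d^2)$. Suppose that for each $t>0$,
\begin{equation}
4d^3\,U_\delta^\fin(t)\leq U_0^\ini(t)\qquad\text{or}\qquad4d^3\,L_\delta^\ini(t)\leq L_0^\fin(t).
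\label{eq:alternative}
\end{equation}
Then some channel maps $\sigma$ to $\omega$ and maps $\rho$ to $\tau$ with error at most $3d^2\delta$.
\end{proposition}

\begin{proof}
The initial box has at most $d$ triples, all with $a=1$, and at least one of them has $w\geq\delta$. Among those with $w\geq\delta$, let $(1,b_*,w_*)$ have the largest value of $b$. Let $G$ be the spectral projection of $\sigma$ onto the eigenvalues at most $b_*$. Then
\[
g:=\Vert G\psi\Vert^2\geq1-d\delta\geq1/2.
\]
Set $\psi':=G\psi/\sqrt g$ and $\Omega:=\omega\otimes I_E/d$, and define
\begin{align*}
A(t)&:=\langle\psi'|(I+t\sigma)^{-1}|\psi'\rangle=\frac1g\sum_{b\leq b_*}\frac{w}{1+tb},\\
B(t)&:=\langle\phi^\delta|(I+t\Omega)^{-1}|\phi^\delta\rangle=\sum_{aw^\kappa\geq\delta}\frac{aw}{1+tb/d}.
\end{align*}
The sums run over initial and final triples, respectively. We show that $B(t)\leq A(t)$ for all $t>0$.

Conditioning on $b\leq b_*$ cannot decrease the mean of a decreasing function of $b$. Hence
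\[
A(t)\geq\sum\frac{w}{1+tb}\geq\tfrac12U_0^\ini(t),\qquad\text{while}\qquad B(t)\leq d^3U_\delta^\fin(t).
\]
This handles the first alternative in \eqref{eq:alternative}.

For the second, note that every initial triple with $b\leq b_*$ satisfies $w\min\{1,tb\}\leq L_\delta^\ini(t)$. This holds by definition if $w\geq\delta$, and by comparison with $(1,b_*,w_*)$ otherwise. Therefore
\[
1-A(t)=\frac1g\sum_{b\leq b_*}\frac{w\,tb}{1+tb}\leq2d\,L_\delta^\ini(t),\qquad
1-B(t)\geq\sum\frac{aw\,tb/d}{1+tb/d}\geq\frac{L_0^\fin(t)}{2d},
\]
where the last sum runs over all final triples. Again $B(t)\leq A(t)$.

Lemma~\ref{lem:ameur} now provides a contraction $K$ with $K\psi'=\phi^\delta$ and $K\sigma K^\dag\leq\Omega$. The map $\mathcal M(X):=\Tr_E[KGXGK^\dag]$ is completely positive and trace nonincreasing. Since $G\sigma G\leq\sigma$, it satisfies $\mathcal M(\sigma)\leq\omega$. Also, $\mathcal M(\rho)=g\tau^\delta$. Complete $\mathcal M$ to a channel as in \eqref{eq:complete}.

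By \eqref{eq:complete-error}, \eqref{eq:prune-T}, and \eqref{eq:prune-F}, the error is at most $2d^2\delta+1-g$ for $\kappa=1/2$, and at most $1-g(1-d^2\delta)^2$ for $\kappa=1$. Both are at most $3d^2\delta$.
\end{proof}

\subsection{Converse}

\begin{proposition}
\label{prop:converse}
Let $\rho$ be any state. Suppose that a channel $\mathcal N$ maps $\sigma$ to $\omega$ and maps $\rho$ to $\tau$ with error $\varepsilon$.
\begin{enumerate}
\item[(a)] Let $\beta\in(1,\infty]$ and $r=1-1/\beta$. If a triple of $(\tau,\omega)$ satisfies $awb^{-r}\geq8\cdot2^{r\sD_\beta(\rho\Vert\sigma)}$, then $\varepsilon\geq aw^\kappa/4$.
\item[(b)] Let $\alpha\in[1/2,1)$ and $r=1/\alpha-1$. If a triple of $(\rho,\sigma)$ satisfies $awb^{r}\geq8\cdot2^{-r\sD_\alpha(\tau\Vert\omega)}$, then $\varepsilon\geq aw/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\tau':=\mathcal N(\rho)$, and let $v$ and $e$ be the unit eigenvectors that define the triple.

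(a) Let $p:=\langle e|\tau'|e\rangle$. Apply data processing to $\mathcal N$ followed by the binary measurement $\{|e\rangle\langle e|,I-|e\rangle\langle e|\}$. Keeping only the first outcome gives
\[
p\leq b^r2^{r\sD_\beta(\rho\Vert\sigma)}\leq aw/8.
\]
If $\kappa=1$, then $\langle e|\tau|e\rangle\geq aw$ and \eqref{eq:fid} yield $\sqrt\varepsilon\geq\sqrt{aw}-\sqrt p\geq\sqrt{aw}/2$.

If $\kappa=1/2$, then $\Vert\tau-\tau'\Vert_\infty\leq\varepsilon$, because $\tau-\tau'$ is traceless. By the Cauchy--Schwarz inequality,
\[
a\sqrt w=|\langle e|\tau|v\rangle|\leq\varepsilon+|\langle e|\tau'|v\rangle|\leq\varepsilon+\sqrt{p(a+\varepsilon)}.
\]
If $\varepsilon<a\sqrt w/2$, then $a+\varepsilon\leq2a$, and the right-hand side is smaller than $a\sqrt w$. This is a contradiction, so $\varepsilon\geq a\sqrt w/2$.

(b) Since $b|e\rangle\langle e|\leq\sigma$, the state $\xi:=\mathcal N(|e\rangle\langle e|)$ satisfies $\xi\leq\omega/b$. By \eqref{eq:pseudo}, $F(\xi,\tau)\leq aw/8$. By data processing, $F(\xi,\tau')\geq\langle e|\rho|e\rangle\geq aw$. Now \eqref{eq:fid} gives $1-F(\tau,\tau')\geq aw/4$ and $\frac12\Vert\tau-\tau'\Vert_1\geq aw/8$.
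\end{proof}

\section{Asymptotic distinguishability cost}

Here we prove Theorem~\ref{thm:cost}. Take $\kappa=1/2$ and $\beta=\infty$, so that $r=1$, $z=\alpha-1/2$, and $c=1/(\alpha-1)$.

Fix $\alpha>1$ and $\delta>0$. Apply \eqref{eq:prune} to $(\tau_m,\omega_m)$, whose dimension is at most $d=2^{o(m)}$. By \eqref{eq:heavy-a},
\begin{equation}
\Tr[\omega_m^{-1}\tau_m^\delta]=\sum_{a\sqrt w\geq\delta}\frac{aw}{b}\leq M(\delta):=d^2\,2^{mD_{\alpha,\alpha-1/2}(\tau\Vert\omega)}\,\delta^{-1/(\alpha-1)},
\qquad\text{so that}\qquad\tau_m^\delta\leq M(\delta)\,\omega_m.
\label{eq:dominated}
\end{equation}
Choose $\delta=2^{-m\lambda}/(2d^2)$. The state $\tau':=\tau_m^\delta+(1-\Tr[\tau_m^\delta])\omega_m$ satisfies $\tau'\leq(M(\delta)+1)\omega_m$. Since $\tau'\geq\tau_m^\delta$, \eqref{eq:prune-T} gives $\frac12\Vert\tau_m-\tau'\Vert_1\leq2^{-m\lambda}$. Hence the limit superior in \eqref{eq:cost} is at most $D_{\alpha,\alpha-1/2}(\tau\Vert\omega)+\lambda/(\alpha-1)$ for every $\alpha>1$.

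For the opposite inequality, let $h>0$ be smaller than the right-hand side of \eqref{eq:cost}. For large $m$, Lemma~\ref{lem:heavy}(a) with $\mu=\lambda$ gives a triple of $(\tau_m,\omega_m)$ with
\[
a\sqrt w>4\cdot2^{-m\lambda},\qquad aw/b\geq8\cdot2^{mh}.
\]
By Proposition~\ref{prop:converse}(a), every conversion from $(|0\rangle\langle0|,\pi_M)$ with $M\leq2^{mh}$ has error greater than $2^{-m\lambda}$. The cost is therefore at least $mh$, which completes the proof.

\section{Asymptotic box transformations}

We now prove Theorem~\ref{thm:main}. First observe that
\begin{equation}
0<R(\infty)\leq R(\lambda)\leq C.
\label{eq:range}
\end{equation}
For finite $\lambda$, the middle inequality follows by letting the inner order approach the outer one in \eqref{eq:Rplus} and \eqref{eq:Rminus}, using the continuity of $\Phi$. The last follows from \eqref{eq:order} by letting $\beta\to1$ in \eqref{eq:Rplus}.

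\subsection{Achievability: Direct part}

Let $\rho$ be pure. Fix $0<R<R'<R(\lambda)$ and set $m=\lfloor nR\rfloor$. By \eqref{eq:range}, there is $S$ with $RD(\tau\Vert\omega)<S<D(\rho\Vert\sigma)$. Since $\Phi(s,1)/s$ tends to the relative entropy as $s\to0$, we can choose $r_0\in(0,1)$ and $\Delta>0$ such that
\begin{equation}
R\,\Phi_\fin(r_0,1)\leq r_0S-\Delta,\qquad
\Phi_\ini(-r_0,1)\leq-r_0S-\Delta,\qquad
\Delta\leq r_0(R'-R)\sD_{1/2}(\tau\Vert\omega).
\label{eq:choices}
\end{equation}
Let $d=2^{o(n)}$ bound the dimensions of $(\rho_n,\sigma_n)$ and $(\tau_m,\omega_m)$, and put $\delta=2^{-n\lambda}/(3d^2)$. We verify \eqref{eq:alternative} for these two boxes. Every $o(n)$ term below is uniform in $t$ and $r$.

Apply Lemma~\ref{lem:compress}(iii) with $x_0=(0,1)$ and $h_0=0$. For the initial box, take $x_1=(1,1)$ and $h_1=\frac1n\log t$. For the final box, take $x_1=(-1,1)$ and $h_1=-\frac1m\log t$. This gives
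\begin{align}
\log U_0^\ini(t)&\geq\min_{0\leq r\leq1}\left[n\Phi_\ini(r,1)-r\log t\right]-o(n),\label{eq:U0}\\
\log L_0^\fin(t)&\geq\min_{0\leq r\leq1}\left[m\Phi_\fin(-r,1)+r\log t\right]-o(n).\label{eq:L0}
\end{align}

\emph{The case $t\geq2^{nS}$.} We claim that for every $r\in[0,1]$,
\begin{equation}
\log U_\delta^\fin(t)\leq n\Phi_\ini(r,1)-r\log t-n\Delta+o(n).
\label{eq:Ud}
\end{equation}
Suppose first that $r\leq r_0$. Using $\min\{1,(tb)^{-1}\}\leq(tb)^{-r_0}$, Lemma~\ref{lem:compress}(ii), and \eqref{eq:choices}, we get
\[
\log U_\delta^\fin(t)\leq m\Phi_\fin(r_0,1)-r_0\log t\leq r_0(nS-\log t)-n\Delta\leq r(nS-\log t)-n\Delta.
\]
Since $rS\leq rD(\rho\Vert\sigma)\leq\Phi_\ini(r,1)$, \eqref{eq:Ud} follows.

Suppose next that $r>r_0$ and that $\lambda$ is finite. Let $\beta=1/(1-r)$. Since $R'<R_+(\lambda)$, there is $\alpha\in(1,\beta)$ with
\[
R'D_{\alpha,z}(\tau\Vert\omega)+\lambda c\leq\sD_\beta(\rho\Vert\sigma).
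\]
In particular, $c\leq D_{\max}(\rho\Vert\sigma)/\lambda$, so that $c\log(1/\delta)=n\lambda c+o(n)$. By \eqref{eq:heavy-a}, each final triple with $aw^\kappa\geq\delta$ satisfies
\[
\log(awb^{-r})\leq nr\left[\sD_\beta(\rho\Vert\sigma)-(R'-R)D_{\alpha,z}(\tau\Vert\omega)\right]+o(n)\leq n\Phi_\ini(r,1)-n\Delta+o(n),
\]
where the last step uses \eqref{eq:order} and \eqref{eq:choices}. If $\lambda=\infty$, the same final bound holds for all triples, by Lemma~\ref{lem:compress}(ii) and $R'\sD_\beta(\tau\Vert\omega)\leq\sD_\beta(\rho\Vert\sigma)$. Since $\min\{1,(tb)^{-1}\}\leq(tb)^{-r}$, this proves \eqref{eq:Ud}.

\emph{The case $t\leq2^{nS}$.} We claim that for every $r\in[0,1]$,
\begin{equation}
\log L_\delta^\ini(t)\leq m\Phi_\fin(-r,1)+r\log t-n\Delta+o(n).
\label{eq:Ld}
\end{equation}
If $r\leq r_0$, then as before
\[
\log L_\delta^\ini(t)\leq n\Phi_\ini(-r_0,1)+r_0\log t\leq r_0(\log t-nS)-n\Delta\leq r(\log t-nS)-n\Delta.
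\]
Since $-rnS\leq-rmD(\tau\Vert\omega)\leq m\Phi_\fin(-r,1)$, \eqref{eq:Ld} follows.

If $r>r_0$ and $\lambda$ is finite, let $\alpha=1/(1+r)$. Since $R'<R_-(\lambda)$, there is $\beta\in(\alpha,1)$ with $\sD_\beta(\rho\Vert\sigma)-\lambda c\geq R'\sD_\alpha(\tau\Vert\omega)$. Again $c\leq D_{\max}(\rho\Vert\sigma)/\lambda$. By \eqref{eq:heavy-b} and \eqref{eq:choices}, each initial triple with $aw\geq\delta$ satisfies
\[
\log(awb^r)\leq-nrR'\sD_\alpha(\tau\Vert\omega)+o(n)\leq m\Phi_\fin(-r,1)-n\Delta+o(n).
\]
If $\lambda=\infty$, this holds for all triples, by Lemma~\ref{lem:compress}(ii) and $\sD_\alpha(\rho\Vert\sigma)\geq R'\sD_\alpha(\tau\Vert\omega)$. Since $\min\{1,tb\}\leq(tb)^r$, this proves \eqref{eq:Ld}.

Now minimize \eqref{eq:Ud} and \eqref{eq:Ld} over $r$, and compare with \eqref{eq:U0} and \eqref{eq:L0}. As $4d^3=2^{o(n)}$, condition \eqref{eq:alternative} holds for every $t>0$ once $n$ is large. Proposition~\ref{prop:direct} then gives $\varepsilon(n,m)\leq3d^2\delta=2^{-n\lambda}$. Since $R<R(\lambda)$ was arbitrary, $\liminf_nm_n(\lambda)/n\geq R(\lambda)$.

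\subsection{Optimality: Converse part}

Here $\rho$ is arbitrary. For $\lambda=\infty$, the bound follows from additivity and data processing of $\sD_\alpha$. Let $\lambda$ be finite, let $R>R(\lambda)$, and set $m=\lceil nR\rceil$. It suffices to show that $\varepsilon(n,m)>2^{-n\lambda}$ for all large $n$.

Suppose that $R>R_+(\lambda)$, and pick $R'\in(R_+(\lambda),R)$. There is $\beta\in(1,\infty]$ such that $R'D_{\alpha,z}(\tau\Vert\omega)+\lambda c\geq\sD_\beta(\rho\Vert\sigma)$ for all $\alpha\in(1,\beta)$. By \eqref{eq:order},
\[
\inf_{1<\alpha<\beta}\left[D_{\alpha,z}(\tau\Vert\omega)+\frac{\lambda}{R}\,c\right]\geq\frac{\sD_\beta(\rho\Vert\sigma)+(R-R')D(\tau\Vert\omega)}{R}>\frac{\sD_\beta(\rho\Vert\sigma)}{R}.
\]
Apply Lemma~\ref{lem:heavy}(a) with $\mu=\lambda/R$ and $h=\sD_\beta(\rho\Vert\sigma)/R$. For large $n$, it yields a triple of $(\tau_m,\omega_m)$ with
\[
aw^\kappa>4\cdot2^{-n\lambda},\qquad awb^{-r}\geq8\cdot2^{nr\sD_\beta(\rho\Vert\sigma)}.
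\]
Proposition~\ref{prop:converse}(a) gives $\varepsilon(n,m)>2^{-n\lambda}$.

Otherwise $R>R_-(\lambda)$. Then there is $\alpha\in[1/2,1)$ with
\[
h:=R\sD_\alpha(\tau\Vert\omega)>\sup_{\alpha<\beta<1}\left[\sD_\beta(\rho\Vert\sigma)-\lambda c\right].
\]
For large $n$, Lemma~\ref{lem:heavy}(b) with $\mu=\lambda$ yields a triple of $(\rho_n,\sigma_n)$ with
\[
aw>8\cdot2^{-n\lambda},\qquad awb^r\geq8\cdot2^{-mr\sD_\alpha(\tau\Vert\omega)}.
\]
Proposition~\ref{prop:converse}(b) gives $\varepsilon(n,m)>2^{-n\lambda}$. This completes the proof of Theorem~\ref{thm:main}.

\section{Achievability for mixed initial states}

Finally, we prove Theorem~\ref{thm:mixed}. Take $\kappa=1/2$, fix $\alpha\in(1,2]$ and $R>0$, and set $m=\lfloor nR\rfloor$. Let $d=2^{o(n)}$ bound the dimensions of the two compressed boxes. Write $\sigma_n=\sum_jb_j|e_j\rangle\langle e_j|$, and define
\[
\delta_j:=\left(d^3b_j\,2^{mD_{\alpha,\alpha-1/2}(\tau\Vert\omega)}\right)^{\alpha-1},\qquad
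\mathcal M(X):=\sum_j\langle e_j|X|e_j\rangle\,\tau_m^{\delta_j}.
\]
The map $\mathcal M$ is completely positive and trace nonincreasing. By \eqref{eq:dominated}, $\tau_m^{\delta_j}\leq\omega_m/(db_j)$, and so $\mathcal M(\sigma_n)\leq\omega_m$. Complete $\mathcal M$ to a channel. Then \eqref{eq:complete-error} and \eqref{eq:prune-T} give
\[
\varepsilon(n,m)\leq2d^2\sum_j\langle e_j|\rho_n|e_j\rangle\,\delta_j=2d^{3\alpha-1}\,2^{m(\alpha-1)D_{\alpha,\alpha-1/2}(\tau\Vert\omega)}\sum awb^{\alpha-1},
\]
where the last sum runs over the triples of $(\rho_n,\sigma_n)$. By Lemma~\ref{lem:compress}(ii) at $x=(1-\alpha,1)$, this sum is at most $d^2\,2^{-n(\alpha-1)\sD_{1/\alpha}(\rho\Vert\sigma)}$. Therefore
\[
\varepsilon(n,m)\leq2^{-n(\alpha-1)\left[\sD_{1/\alpha}(\rho\Vert\sigma)-RD_{\alpha,\alpha-1/2}(\tau\Vert\omega)\right]+o(n)}.
\]
This is at most $2^{-n\lambda}$ for large $n$ whenever $R$ is smaller than the quotient in \eqref{eq:mixed}, which proves the theorem.

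\end{document}
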